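# PIECEWISE ANALYTICITY AND DIRECTIONAL DIFFERENTIABILITY OF SUBGRADIENT FLOWS OF ANALYTIC FULLY AMENABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Poliquin showed that, under a constraint qualification, the composition of a piecewise linear-quadratic convex function with a $C^2$ mapping is twice epi-differentiable and has a proto-differentiable subgradient mapping. We prove a dynamic counterpart for the inclusion $\dot x\in b(t,x)-\partial f_t(x)$ in $\mathbb R^n$, where $f_t=g(F(t,\cdot))$, $g$ is piecewise linear-quadratic and convex, and $b$ and $F$ are real-analytic. Every solution on a compact interval along which the basic constraint qualification holds consists of finitely many analytic arcs. At every time, it is directionally differentiable with respect to its initial point. Off a finite set of times, the derivative solves the inclusion obtained by proto-differentiation; at those times it undergoes nonexpansive jumps. No transversality, strict complementarity or linear independence is assumed. Directional differentiability can fail for $C^\infty$ data.

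## 1. Introduction

Much of the interest in second-order epi-derivatives comes from sensitivity analysis, where they provide derivatives of solutions to nonsmooth problems. For stationary problems this is well understood. Here we ask whether it remains true for problems of evolution. We begin by recalling the stationary theory.

A sequence of functions *epi-converges* if the epigraphs converge in the Painlevé–Kuratowski sense. Attouch's Theorem [1, Theorem 3.66] identifies epi-convergence of closed proper convex functions, up to additive constants, with convergence of the graphs of their subdifferentials. The latter amounts to pointwise convergence of the *proximal mappings* $(I+\partial K)^{-1}$. Poliquin [13] stressed that the limit need not be known in advance: a pointwise limit of proximal mappings is the proximal mapping of some closed proper convex function; see [1, Corollary 3.65]. We use the theorem in this form.

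A proper convex function $g$ on $\mathbb R^m$ is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which $g$ is a polynomial of degree at most two. Given a $C^2$ mapping $F$, the *basic constraint qualification* holds at a point $x$ with $F(x)\in\operatorname{dom}g$ if no nonzero normal $\lambda$ to $\operatorname{dom}g$ at $F(x)$ satisfies $\nabla F(x)^*\lambda=0$. The function $f=g\circ F$ is then called *fully amenable* at $x$.

For such a function and $v\in\partial f(x)$, Rockafellar [14] showed that the quotients
$$\frac{f(x+\varepsilon\xi)-f(x)-\varepsilon\langle v,\xi\rangle}{\varepsilon^2/2}$$
epi-converge as $\varepsilon\downarrow0$. Their limit is the *second-order epi-derivative* $f''_{x,v}$. Poliquin [12], [13, Theorem 2.2] showed that the sets $\varepsilon^{-1}(\operatorname{gph}\partial f-(x,v))$ converge as well. Their limit is the graph of the *proto-derivative* $(\partial f)'_{x,v}$, and
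$$(\partial f)'_{x,v}=\partial\big(\tfrac12f''_{x,v}\big).\tag{1.1}$$

These results allow one to differentiate a small implicit Euler step for the inclusion
$$\dot x(t)\in b(t,x(t))-\partial f_t(x(t)),\qquad f_t(x)=g(F(t,x)).\tag{1.2}$$
We wish to differentiate the solution itself. Inclusion (1.2) covers steepest descent for minimax and penalty functions, and simple models of dry friction. When $g$ is the indicator of a polyhedron it gives projected dynamical systems and Moreau's sweeping process. For equality and inequality constraints, the basic constraint qualification is the Mangasarian–Fromovitz condition.

There are two obstacles. First, a solution might change its active set infinitely often in finite time, which is known as Zeno behavior. Second, linearizing (1.2) by means of (1.1) does not determine the derivative, even in dimension one (Example 2.1). At a tangential contact, a perturbation of size $\varepsilon$ may be modified on each of the time scales $\varepsilon,\varepsilon^{1/2},\varepsilon^{1/3},\dots$.

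We overcome both obstacles when $b$ and $F$ are real-analytic and the basic constraint qualification holds along the solution. Theorem 2.1 shows that, on a compact interval, the solution is piecewise analytic, so Zeno behavior does not occur. Theorem 2.2 shows that it is directionally differentiable in its initial point, at every time, and gives the variational inclusion. Example 2.2 shows that this fails for a maximum of two $C^\infty$ functions on the plane. In particular, twice epi-differentiability alone is not enough. We do not prove a bound on the number of arcs that is uniform in the initial point, nor do we treat perturbations of $F$.

Earlier results require more of the vector field, the constraints or the trajectory. The jump of the derivative at a transversal crossing is classical; see Filippov [6]. Strongly regular differential variational inequalities reduce to equations with a Lipschitz right side. For these, Pang and Stewart [11] proved directional differentiability, and Pang and Shen [10] excluded Zeno behavior for analytic data. For polyhedral Skorokhod problems, Lipshutz and Ramanan [8] obtained directional derivatives along paths satisfying a boundary jitter condition. For sweeping by translates of a full-dimensional polyhedron, Brokate and Christof [5] showed that pointwise directional differentiability for all continuous inputs of bounded variation holds exactly when the polyhedron is non-obtuse.

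Analytic continuation of constrained motions to the *right* of a given time appears in Heemels, Schumacher and Weiland [7] and, for mechanical systems, in Ballard [2]. Such a continuation leaves open the accumulation of switches from the left. We know of no earlier proof of either theorem for (1.2) under the basic constraint qualification alone.

The proofs rest on an energy estimate that is invariant under rescaling (Proposition 2.3). Together with Attouch's Theorem, it shows that blow-ups of solutions are again subgradient flows. At integer scales these have finitely many equilibria, and at the other scales they preserve the norm. This produces the Taylor coefficients of a solution one at a time, from either side. The same blow-ups then carry a perturbation through all the time scales of a switch.

## 2. Main results

Throughout, $b$ and $F$ are real-analytic mappings from an open set $O\subset\mathbb R\times\mathbb R^n$ into $\mathbb R^n$ and $\mathbb R^m$. The function $g$ is proper, convex and piecewise linear-quadratic, with domain $D$. We write $\nabla$ for differentiation in $x$, and $C$ for constants that may change from line to line.

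We use the following facts from [15, 10.21, 11.14 and 12.30]. The set $D$ is closed, $g$ is continuous relative to $D$ and subdifferentiable on $D$, and $g^*$ is piecewise linear-quadratic. A closed proper convex function is piecewise linear-quadratic if and only if the graph of its subdifferential is a finite union of polyhedra, if and only if its proximal mapping is piecewise affine. In particular, $\partial g$ has a bounded selection on each bounded subset of $D$.

**Definition 2.1.** A *solution* is an absolutely continuous curve $x$, with graph in $O$, such that
$$\dot x\in b(t,x)-\nabla F(t,x)^*\partial g(F(t,x))\quad\text{a.e.}\tag{2.1}$$
It is *qualified* if, for every $t$, the basic constraint qualification holds for $g\circ F(t,\cdot)$ at $x(t)$.

Near a qualified solution, (2.1) is the same as (1.2), by the chain rule [15, 10.6]. Our first step removes the constraints by an exact penalty.

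**Proposition 2.1.** *Let $\bar x$ be a qualified solution on $[0,T]$, and put $\bar v=b(t,\bar x)-\dot{\bar x}$. There exist a tube $U=\{(t,x):0\le t\le T,\ |x-\bar x(t)|\le r_0\}\subset O$ and a finite, Lipschitz, convex, piecewise linear-quadratic function $\tilde g$ with the following properties.*

(a) *For each $x_0\in\operatorname{dom}f_0$ near $\bar x(0)$, there is exactly one solution $x(\cdot\,;x_0)$ on $[0,T]$ starting at $x_0$. It stays in $U$, solves (2.1) with $\tilde g$ in place of $g$, and satisfies $|x(t;x_0)-\bar x(t)|\le C|x_0-\bar x(0)|$.*

(b) *For some $C_0>\operatorname{ess\,sup}|\bar v|$ and all $(t,x)\in U$, the functions $f_t$ and $\tilde g\circ F(t,\cdot)$ have the same subgradients of norm at most $C_0$ at $x$.*

*Proof.* Let $g_L=(g^*+\delta_{[-L,L]^m})^*$ and $g_\infty=g$, where $\delta$ denotes an indicator function. For $L_0$ large and $L_0\le L<\infty$, the function $g_L$ is finite, Lipschitz and piecewise linear-quadratic, and $g_{L_0}\le g_L\le g$. It has the same subgradients as $g$ in the open cube $(-L,L)^m$.

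There are $r_0$ and $C$ such that
$$|\lambda|\le C\big(1+|\nabla F(t,x)^*\lambda|\big)\quad\text{if }(t,x)\in U,\ L_0\le L\le\infty,\ \lambda\in\partial g_L(F(t,x)).\tag{2.2}$$
Otherwise we find $(t_j,x_j)\to(t,\bar x(t))$ and such subgradients $\lambda_j$ with $|\lambda_j|\to\infty$ and $\nabla F(t_j,x_j)^*\lambda_j=o(|\lambda_j|)$. For $p\in D$,
$$g(p)\ge g_{L_0}(F(t_j,x_j))+\langle\lambda_j,p-F(t_j,x_j)\rangle .$$
A cluster point of $\lambda_j/|\lambda_j|$ then violates the constraint qualification.

Let $x$ and $\tilde x$ be two solutions in $U$ for the same $g_L$, with multipliers $\lambda$ and $\tilde\lambda$. Monotonicity of $\partial g_L$ and Taylor's formula give
$$\tfrac d{dt}|x-\tilde x|^2\le C(1+|\lambda|+|\tilde\lambda|)\,|x-\tilde x|^2.$$
By (2.2), the coefficient is at most $C(1+|\dot x|+|\dot{\tilde x}|)$. Gronwall's inequality yields forward uniqueness, including for $L=\infty$. For finite $L$ it also yields Lipschitz dependence on the initial point. Local solutions exist for finite $L$, since the right side is bounded, upper semicontinuous and compact convex valued.

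Now let $x$ be a solution in $U$ for a large finite $L$, with $x(0)\in\operatorname{dom}f_0$, and put $p(t)=F(t,x(t))$. Suppose that $p(t_1)\in D$ and $p(t)\notin D$ on $(t_1,t_2)$. Take $\lambda_0\in\partial g(p(t_1))$ with norm bounded independently of $L$. Then $p(t_1)$ minimizes $g_L-\langle\lambda_0,\cdot\rangle$. On $(t_1,t_2)$ the multiplier satisfies $|\lambda|\ge L$, so (2.2) gives
$$\tfrac d{dt}\big(g_L(p)-\langle\lambda_0,p\rangle\big)=\langle\lambda-\lambda_0,\dot p\rangle\le-|\nabla F^*\lambda|^2+C(1+|\lambda|)<0.$$
This is impossible. Hence $p(t)\in D$ for all $t$. At these points $g_L=g$, and so $\partial g_L\subset\partial g$. Thus $x$ solves (2.1).

By uniqueness, $\bar x$ is a solution for $g_L$. Nearby solutions stay inside $U$ and extend to $[0,T]$, which proves (a) for every large $L$. In particular $\bar v$ is bounded. Increasing $L$ once more, we obtain (b) from (2.2). □

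In the proofs below we fix $\bar x$ and replace $g$ by $\tilde g$. All solutions considered lie in $U$, and they are uniformly Lipschitz.

Cover $\mathbb R^m$ by finitely many polyhedra $\Omega_i$ with nonempty interior, on which $g$ equals a polynomial $q_i$ of degree at most two. Put $\varphi_i=q_i\circ F$ and $I(t,x)=\{i:F(t,x)\in\Omega_i\}$. Then
$$f_t(x)=\varphi_i(t,x)\ \text{ for }i\in I(t,x),\qquad\partial f_t(x)=\operatorname{co}\{\nabla\varphi_i(t,x):i\in I(t,x)\}.\tag{2.3}$$
Since $g$ is convex and Lipschitz, we also have in $U$
$$f_t(\tilde x)\ge f_t(x)+\langle v,\tilde x-x\rangle-C|\tilde x-x|^2\quad\text{for }v\in\partial f_t(x).\tag{2.4}$$

We need some elementary facts about functions of one variable. *Meromorphic* will mean meromorphic at $t=0$.

- A meromorphic function $a$ satisfies $|\dot a|\le C|a|/|t|$ near $0$, and it is analytic if it is bounded.
- A continuous selection from finitely many meromorphic functions on $(0,\delta)$ coincides with one of them near $0$.
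- A continuous selection from finitely many $C^1$ functions is locally Lipschitz, and almost everywhere it has the derivative of the selected function.
- An analytic matrix has a *Smith form* $X\Delta Y$ near $0$. Here $X$ and $Y$ are analytic and invertible, and $\Delta$ is rectangular diagonal with entries that are zero or powers of $t$.

We now fix a time in $[0,T]$, translate it to $0$, and work on one side of it. Write $t=\kappa\tau$, where $\kappa=\pm1$ is fixed and $\tau>0$ is small. Let $\gamma$ be any analytic curve with $\gamma(0)=\bar x(0)$, and put $w=b(t,\gamma)-\dot\gamma$. Define
$$\begin{aligned}\psi_t(\eta)&=f_t(\gamma+\eta)-\langle w,\eta\rangle-\alpha(t),\\ \ell_t(\eta)&=g\big(F(t,\gamma)+\nabla F(t,\gamma)\eta\big)-\langle w,\eta\rangle-\alpha(t),\end{aligned}$$
where $\alpha$ will be chosen shortly. The function $\ell_t$ is convex, and $|\psi_t(\eta)-\ell_t(\eta)|\le C|\eta|^2$. If $x$ is a solution, then $\eta=x-\gamma$ satisfies
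$$\dot\eta\in\beta_t(\eta)-\partial\psi_t(\eta),\qquad\beta_t(\eta)=b(t,\gamma+\eta)-b(t,\gamma)=O(|\eta|).\tag{2.5}$$

Let $R_t$ be the proximal mapping of $\tau\ell_t$; it depends continuously on $t$. We add the subgradient inequality for $\ell_t$ at $R_t(z)$ to (2.4). For small $z$, this gives
$$\Big\langle\dot\eta+\frac{z-R_t(z)}\tau,\ \eta-R_t(z)\Big\rangle\le C\big(|\eta|^2+|R_t(z)|^2\big)\quad\text{a.e.}\tag{2.6}$$

**Proposition 2.2.** *There are finitely many analytic matrices $M_I(t)$ and meromorphic vectors $d_I(t)$ such that each $P_I=M_I(0)$ is an orthogonal projection and, for all small $\tau$ and all $z$,*
$$R_t(z)=M_I(t)z+d_I(t)\quad\text{for some }I.$$

*Proof.* Write $F_0=F(t,\gamma)$, $J=\nabla F(t,\gamma)$, $\eta=R_t(z)$ and $p=F_0+J\eta$. Let $I=\{i:p\in\Omega_i\}$, and let $\{p':Bp'=r\}$ be the affine hull of $\bigcap_{i\in I}\Omega_i$. The polynomials $q_i$, $i\in I$, agree on this hull. Therefore $\partial g(p)\subset\nabla q_i(p)+\operatorname{range}B^*$ for any fixed $i\in I$.

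The matrix $BJ$ has constant rank for small $t\ne0$, and its Moore–Penrose inverse $(BJ)^+$ is meromorphic. The orthogonal projection $P(t)$ onto its kernel is bounded and meromorphic, hence analytic. We have
$$\eta-P\eta=(BJ)^+(r-BF_0),\qquad P(z-\eta)=\tau P\big(J^*\nabla q_i(F_0+J\eta)-w\big).$$
Together these read $(\mathrm{Id}+\tau PH)\eta=Pz+e$, with $H$ analytic and $e$ meromorphic. Solving for $\eta$ gives the result. □

Put $\pi(t)=R_t(0)$. Since the $\ell_t$ are uniformly Lipschitz, $\pi=O(\tau)$. Being a continuous selection from the $d_I$, the function $\pi$ is therefore analytic. By the same selection argument, we can choose $\alpha$ analytic so that
$$\ell_t(\pi(t))=0.$$

The next estimate is of Caccioppoli type. It requires no rank condition on the active gradients.

**Proposition 2.3.** *There exist $\delta,C>0$, depending on $\gamma$ and $\kappa$, with the following property. If $8h<\delta$, $x$ is a solution, and $\eta=x-\gamma$ satisfies $|\eta|\le\rho$ for $h\le\tau\le8h$, then $|\pi|\le C\rho$ on that interval and*
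$$\int_{2h\le\tau\le4h}|\dot\eta|^2\,dt\le C\rho^2/h.$$

*Proof.* On the interval, $|\pi|$ is comparable to $\Pi=|\pi(\kappa h)|$, and $|\dot\pi|\le C\Pi/h$. By (2.6) with $z=0$,
$$|\pi|^2/\tau\le\langle\pi,\eta\rangle/\tau+\langle\dot\eta,\pi-\eta\rangle+C(\rho^2+\Pi^2).$$
Integrate, using integration by parts for $\langle\dot\eta,\pi\rangle$. This gives $\Pi^2\le C(\rho\Pi+\rho^2+h\Pi^2)$, so $\Pi\le C\rho$ if $\delta$ is small.

*Claim.* If $A(t)$ is an analytic matrix and $c(t)$ an analytic vector, then for small $\tau$ and all vectors $\lambda,\eta$,
$$|\langle\lambda,\dot c+\dot A\eta\rangle|\le\frac C\tau\big(|\lambda|\,|c+A\eta|+|A^*\lambda|\,|\eta|\big).\tag{2.7}$$

*Proof of Claim.* Write $A=X\Delta Y$ in Smith form, and $c=X\tilde c$. Then
$$\dot c+\dot A\eta=\dot XX^{-1}(c+A\eta)+X\big(\dot{\tilde c}+\dot\Delta Y\eta+\Delta\dot Y\eta\big).$$
Let $\Delta_i$ be the diagonal entry in row $i$, or zero if there is none. We have $|\tilde c_i|\le C(|c+A\eta|+|\Delta_i||\eta|)$. Hence the $i$th component of the last parenthesis is bounded by $C(|c+A\eta|+|\Delta_i||\eta|)/\tau$. Since $|\Delta_i(X^*\lambda)_i|\le C|A^*\lambda|$, the claim follows.

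Let $E(t)=\psi_t(\eta(t))$, and expand
$$\psi^i(t,\eta):=\varphi_i(t,\gamma+\eta)-\langle w,\eta\rangle-\alpha=c_i(t)+\langle a_i(t),\eta\rangle+O(|\eta|^2).$$
The partial derivative of the remainder in $t$ is also $O(|\eta|^2)$. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. So, for almost every $t$, we have $\dot E=\frac d{dt}\psi^i(t,\eta(t))$ for all $i\in I(t,x(t))$.

By (2.3) and (2.5), there are convex weights $\lambda_i$ on these indices with $\dot\eta=\beta_t(\eta)-\sum\lambda_i\nabla\psi^i$. Let $c$ and $A$ have the corresponding entries $c_i$ and rows $a_i$. Then
$$\dot E=\langle\lambda,\dot c+\dot A\eta\rangle+\langle\beta_t(\eta)-\dot\eta,\dot\eta\rangle+O(|\eta|^2).$$
Moreover $|c+A\eta|\le C(|E|+|\eta|^2)$ and $|A^*\lambda|\le|\dot\eta|+C|\eta|$. There are only finitely many index sets, so (2.7) gives
$$\dot E\le-|\dot\eta|^2+\frac Ch\big(|E|+\rho|\dot\eta|+\rho^2\big).$$

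Since $-\pi/\tau\in\partial\ell_t(\pi)$ and $\ell_t(\pi)=0$, we have $E\ge-C\rho^2/h$. By (2.4) with $\tilde x=\gamma+\pi$, we have $E\le C(\rho|\dot\eta|+\rho^2)$. Consequently
$$|E|\le C\big(\rho|\dot\eta|+\rho^2/h\big),\qquad\dot E\le-\tfrac12|\dot\eta|^2+C\rho^2/h^2.$$
Take a cutoff $0\le\theta\le1$, supported in $h\le\tau\le8h$ and equal to $1$ on $2h\le\tau\le4h$, with $|\dot\theta|\le C/h$. Multiplying the second inequality by $\theta^2$ and integrating by parts, we get
$$\int\theta^2|\dot\eta|^2\le\frac{C\rho}h\int\theta|\dot\eta|+\frac{C\rho^2}h.$$
The Cauchy–Schwarz inequality completes the proof. □

We can now describe the blow-ups of solutions.

**Proposition 2.4.** *Let $x_j$ be solutions, and let $h_j,\rho_j$ be positive numbers tending to $0$. Suppose that*
$$\zeta_j(s)=(x_j-\gamma)(\kappa h_js)/\rho_j$$
*is uniformly bounded on compact subsets of $(0,\infty)$. Then a subsequence converges locally uniformly to some $\zeta\in H^1_{\rm loc}$, and the following hold.*

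(a) *Suppose $\rho_j=h_j^k$ for an integer $k\ge1$. There is a convex piecewise linear-quadratic function $K$, depending only on $\gamma,\kappa,k$, such that $z(\nu)=e^{k\nu}\zeta(e^{-\nu})$ satisfies*
$$\kappa(z'-kz)\in\partial K(z)\quad\text{a.e. on }\mathbb R.\tag{2.8}$$
*This inclusion has finitely many equilibria. For any two such limits $\zeta,\tilde\zeta$, the distance $|\zeta(s)-\tilde\zeta(s)|$ is a nonincreasing function of $\kappa s$.*

(b) *Suppose that, for each $I$, the ratio $|d_I(\kappa h_j)|/\rho_j$ tends to $0$ or to $\infty$. Then $|\zeta|$ is constant and, along a subsequence, $R_{\kappa h_j}(\rho_j\zeta(1))/\rho_j\to\zeta(1)$.*

*Proof.* By Proposition 2.3, a subsequence converges locally uniformly, and its derivatives converge weakly in $L^2_{\rm loc}$. The mappings
$$S_j(s,z)=R_{\kappa h_js}(\rho_jz)/\rho_j$$
are proximal mappings in $z$. They are locally bounded, by the estimate for $\pi$. For fixed $z$, and locally in $s$, (2.6) becomes
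$$\langle\kappa s\zeta_j'+z-S_j(s,z),\ \zeta_j-S_j(s,z)\rangle\le Ch_j.$$

In each case we shall check that $S_j$ converges pointwise to a mapping $S$, possibly along a further subsequence. Granting this, integrate against a nonnegative test function and pass to the limit. The resulting inequality holds for almost every $s$, first for a countable dense set of $z$ and then for all $z$. The choice $z=\zeta-\kappa s\zeta'$ yields
$$\zeta=S(s,\zeta-\kappa s\zeta')\quad\text{a.e.}\tag{2.9}$$

(a) Since $\pi$ is analytic and $\pi(\kappa h_j)=O(h_j^k)$, we have $\pi=O(\tau^k)$. For fixed $z$, the function $R_t(\tau^kz)/\tau^k$ is thus a bounded continuous selection from meromorphic functions. It has a limit $R(z)$, of the form $P_Iz+\bar d_I$ with $\bar d_I=\lim d_I/\tau^k$.

By Attouch's Theorem, $R$ is the proximal mapping of a closed proper convex function $K$. As $R$ is piecewise affine, $K$ is piecewise linear-quadratic. We have $S(s,z)=s^kR(z/s^k)$, so (2.9) says that
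$$-\kappa s^{1-k}\zeta'\in\partial K(\zeta/s^k).$$
This gives (2.8), and monotonicity of $\partial K$ gives the assertion about distances. An equilibrium satisfies $z=(1-\kappa k)P_Iz+\bar d_I$ for some $I$. The eigenvalues of $\mathrm{Id}-(1-\kappa k)P_I$ lie in $\{1,\kappa k\}$, so each $I$ contributes at most one equilibrium.

(b) Indices whose ratio tends to $\infty$ cannot occur in $S_j(s,z)$ for large $j$. Thus $S_j(s,z)$ is within $o(1)$ of the finite set $\{P_Iz\}$, locally uniformly in $s$. Choose a subsequence along which the nonexpansive mappings $S_j(1,\cdot)$ converge to a mapping $R$. Continuity in $s$ shows that $S_j(s,\cdot)\to R$ for every $s$.

Since $R(z)\in\{P_Iz\}$, we have $R(0)=0$ and $\langle R(z),z-R(z)\rangle=0$. By (2.9), $\langle\zeta,\zeta'\rangle=0$, so $|\zeta|$ is constant.

Again $R$ is the proximal mapping of a convex function $K$, and $0$ minimizes $K$. If $y=R(z)$, then $K(0)\ge K(y)-\langle z-y,y\rangle=K(y)$. Hence $y$ minimizes $K$, and $R(y)=y$. By (2.9) and continuity, $R(\zeta(1))=\zeta(1)$. □

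We are ready for the first theorem.

**Theorem 2.1** (Piecewise analyticity). *Let $b$ and $F$ be real-analytic, let $g$ be proper, convex and piecewise linear-quadratic, and let $\bar x$ be a qualified solution on $[0,T]$. There are times $0=t_0<\dots<t_N=T$ such that, on each $[t_{i-1},t_i]$, the solution agrees with a function analytic in a neighborhood of that interval.*

In particular, for any polyhedron $\Omega$, the set of times with $F(t,\bar x(t))\in\Omega$ is a finite union of points and intervals. The proof uses the following lemma, in which a singular constrained system is reduced to an equation of Briot–Bouquet type.

**Lemma 2.1.** *Let $B$ and $G$ be analytic near $(0,x_0)$, with values in $\mathbb R^n$ and $\mathbb R^r$. Let $\hat\gamma$ and $\hat\lambda$ be formal power series with $\hat\gamma(0)=x_0$ and*
$$\hat\gamma'=B(t,\hat\gamma)-\nabla G(t,\hat\gamma)^*\hat\lambda,\qquad G(t,\hat\gamma)=0.$$
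*If some $r\times r$ minor of $\nabla G(t,\hat\gamma)$ is a nonzero series, then $\hat\gamma$ and $\hat\lambda$ converge.*

*Proof.* For $r=0$ this is Cauchy's theorem. Otherwise let $N-1$ be the order of the minor, and let $\gamma,\lambda$ be polynomials agreeing with $\hat\gamma,\hat\lambda$ modulo $t^{2N}$. The Smith form gives $\nabla G(t,\gamma)=Q(t)S(t)$, where $Q$ is $r\times r$, the matrices $Q$, $t^{N-1}Q^{-1}$ and $S$ are analytic, and $S_0=S(0)$ has rank $r$. Define formal series $z,\mu,u$ by
$$\hat\gamma=\gamma+t^Nz,\qquad\hat\lambda=\lambda+t^{N-1}(Q^*)^{-1}\mu,\qquad u=tz'+Nz.$$
They are power series with zero constant term.

Divide the first equation by $t^{N-1}$, and multiply the second by $t^{-N}Q^{-1}$. Taylor's formula gives
$$u+S_0^*\mu=t\,\Phi_1(t,z,\mu),\qquad S_0z=t\,\Phi_2(t,z),$$
with $\Phi_1,\Phi_2$ analytic. Applying $t\frac d{dt}+N$ to the second equation gives $S_0u=t\,\Phi_3(t,z,u)$, with $\Phi_3$ analytic.

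The linear map $(u,\mu)\mapsto(u+S_0^*\mu,S_0u)$ is invertible. By the implicit function theorem, $u$ and $\mu$ are analytic functions of $(t,z)$ that vanish at $t=0$. Thus
$$tz'+Nz=t\,\Phi(t,z)$$
with $\Phi$ analytic. The recursion for the $j$th coefficient of $z$ is the one for $z'=\Phi(t,z)$, with the divisor $j$ replaced by $j+N$. Cauchy's majorant therefore applies. So $z$ converges, and hence so does $\mu$. □

*Proof of Theorem 2.1.* By compactness, it suffices to show that $\bar x$ agrees with an analytic curve on each side of each time. We keep the notation $t=\kappa\tau$ and $\eta=\bar x-\gamma$.

*Claim 1.* If $\gamma$ is analytic, $k\ge1$ is an integer and $\eta=o(\tau^k)$, then $\eta=O(\tau^{k+1})$.

*Proof of Claim 1.* Let $\omega(h)=\sup_{0<\tau\le h}|\eta|/\tau^k$. This function is continuous and nondecreasing, and it tends to $0$ with $h$. If the claim fails, $\omega(h)/h$ is unbounded. Let $r_j$ maximize this ratio on $[1/j,\delta]$. Then $r_j\to0$, $\omega(r_j)/r_j\to\infty$, and $\omega(sr_j)\le s\,\omega(r_j)$ for $1\le s\le\delta/r_j$.

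Choose $h_j\le r_j$ at which the supremum defining $\omega(r_j)$ is attained, and put $\rho_j=\omega(r_j)h_j^k$. Then $\rho_j/h_j^k\to0$ and $\rho_j/h_j^{k+1}\to\infty$. The rescaled curves satisfy
$$|\zeta_j(1)|=1,\qquad|\zeta_j(s)|\le s^k\max\{1,s\}.$$
Nonzero meromorphic functions have integer orders, so Proposition 2.4(b) applies. It gives $|\zeta|\equiv1$, which contradicts $|\zeta(\tfrac12)|\le2^{-k}$.

*Claim 2.* If $\gamma$ is analytic, $k\ge1$ is an integer and $\eta=O(\tau^k)$, then $\eta/\tau^k$ has a limit.

*Proof of Claim 2.* We use a standard Lyapunov argument for asymptotically autonomous systems; cf. [3, §6]. Put $Z(\nu)=e^{k\nu}\eta(\kappa e^{-\nu})$. By Proposition 2.4(a), any sequence of translates $Z(\nu_j+\cdot)$ with $\nu_j\to\infty$ has a subsequence converging locally uniformly to a solution $z$ of (2.8).

The function $V=-\kappa K-\frac k2|\cdot|^2$ is continuous on the closed set $\operatorname{dom}K$. Extend it continuously to $\mathbb R^n$. By the chain rule [4, Lemme 3.3], each limit curve satisfies
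$$(V\circ z)'=-|z'|^2.$$
Put $v=V\circ Z$. It follows that $\max_{0\le s\le1}\,(v(\nu+s)-v(\nu))\to0$. Hence $v$ has the same lower and upper limits along the integers as along the reals.

Suppose these limits differ. Choose a number $c$ strictly between them that is not the value of $V$ at an equilibrium. Then $v(j)\le c<v(j+1)$ for infinitely many integers $j$. A corresponding limit curve has $V(z(0))\le c\le V(z(1))$. On $[0,1]$ it must be an equilibrium with value $c$, a contradiction.

So $v$ converges, and every limit curve is an equilibrium. The set of cluster points of $Z$ is connected and finite, hence a single point. This proves Claim 2.

Since $\bar x$ is Lipschitz, we may begin with $\gamma\equiv\bar x(0)$ and $k=1$. We apply Claim 2, add the resulting monomial to $\gamma$, apply Claim 1, and repeat. This shows that $\bar x$ has an asymptotic expansion $\hat\gamma\in\mathbb R[[t]]^n$ on the given side.

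*Claim 3.* The series $\hat\gamma$ converges, and its sum is a solution on the given side.

*Proof of Claim 3.* Order the field $\mathbb R((t))$ of formal Laurent series by the sign of the leading term for $\kappa t>0$. Let $\hat I$ be the set of $i$ such that $F(t,\hat\gamma)$ satisfies the inequalities defining $\Omega_i$. For any other $i$, one of these inequalities is violated to finite order. Therefore
$$I(t,\bar x(t))\subset\hat I\quad\text{for small }\tau.\tag{2.10}$$

Put $\hat a_i=\nabla\varphi_i(t,\hat\gamma)-b(t,\hat\gamma)+\hat\gamma'$. We show that $0$ is a convex combination of the $\hat a_i$, $i\in\hat I$, over $\mathbb R((t))$. If not, Gordan's alternative, which holds in every ordered field, gives a vector $e$ with $\langle e,\hat a_i\rangle>0$ for all $i\in\hat I$. After multiplying by an even power of $t$ and truncating, we may assume that $e$ is polynomial.

By (2.3) and (2.10), there is then an $N$ such that, for every sufficiently long truncation $\gamma$ of $\hat\gamma$,
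$$\langle e,\dot\eta\rangle\le-\tau^N\quad\text{for almost all small }\tau.$$
But for a long truncation $\eta=O(\tau^{N+2})$, and integration by parts gives $\int_0^t\langle e,\dot\eta\rangle=O(\tau^{N+2})$. This is a contradiction.

By Carathéodory's theorem, $\sum_{i=0}^r\hat\lambda_i\hat a_i=0$ for an affinely independent subfamily, suitably renumbered. The weights lie between $0$ and $1$, so they are power series. Put
$$G=(\varphi_i-\varphi_0)_{i=1}^r,\qquad B=b-\nabla\varphi_0.$$
The polynomial $q_i-q_0$ vanishes on the affine hull of $\Omega_i\cap\Omega_0$. By Farkas' lemma, the equations of this hull follow from the defining inequalities in any ordered extension of $\mathbb R$. Hence $G(t,\hat\gamma)=0$.

Lemma 2.1 now shows that $\hat\gamma$ and the weights converge. The sum $\gamma$ satisfies $I(t,\gamma(t))=\hat I$ for small $\tau$, and the weights are nonnegative there. By (2.3), $\gamma$ is a solution. This proves Claim 3.

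From now on $\gamma$ is this sum, so $\eta$ vanishes to infinite order at $0$. If $\kappa=1$, forward uniqueness gives $\eta=0$. Backward uniqueness fails for (2.1), so the other side needs an argument.

*Claim 4.* If $\kappa=-1$, then $\eta=0$ for small $\tau$.

*Proof of Claim 4.* Let $a_i(t)$ be the sum of $\hat a_i$, and let $N_t$ be the convex cone generated by the $a_i(t)$, $i\in\hat I$. Each subfamily of these vectors is linearly independent either for all small $\tau$ or for none. By Carathéodory's theorem and Cramer's rule, there is an $N$ such that every $u\in N_t$ is a nonnegative combination of independent $a_i(t)$, with coefficients summing to at most $\tau^{-N}|u|$. In particular $N_t$, and with it the projection onto $N_t$, depends continuously on $t$.

Write $\eta=u+p$, where $u$ is the projection of $\eta$ onto $N_t$. Then $\langle u,p\rangle=0$ and $\langle a_i,p\rangle\le0$. The number $\sigma=\max_{i\in\hat I}\langle a_i,\eta\rangle$ is nonnegative, because $0\in\operatorname{co}\{a_i\}$. From $|u|^2=\langle u,\eta\rangle$ we obtain
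$$\sigma\ge\tau^N|u|.$$
The projection onto $N_t$ is a continuous selection from the orthogonal projections onto the spans of subfamilies, and these are analytic in $t$. Thus, for fixed $\eta$, the function $\frac12|p|^2$ is Lipschitz in $t$ with constant $C|\eta|^2$. Its gradient in $\eta$ is $p$.

We have $\dot\eta=-\sum\lambda_ia_i+O(|\eta|)$, with convex weights on $I(t,\bar x(t))$. By (2.10), these indices are active at both $\bar x$ and $\gamma$. Hence (2.3) and (2.4) give $\langle a_i,\eta\rangle\ge\sigma-C|\eta|^2$ for each of them. It follows that
$$\tfrac d{dt}|\eta|^2\le-2\tau^N|u|+C|\eta|^2,\qquad\tfrac d{dt}|p|^2\ge-C|\eta|^2.\tag{2.11}$$

Put $\Lambda=|\eta|^2-2|p|^2$. Where $\Lambda>0$ we have $|u|\ge|\eta|/\sqrt2$. Since $\eta=o(\tau^N)$, (2.11) gives
$$\dot\Lambda\le-\tau^N|\eta|\le-\tau^N\sqrt\Lambda$$
almost everywhere on that set, for small $\tau$. So $\Lambda$, once nonpositive, remains nonpositive. It cannot stay positive up to $t=0$, for then $|\eta|\ge\sqrt\Lambda\ge\tau^{N+1}/(2N+2)$.

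Therefore $|\eta|^2\le2|p|^2$ near $0$, and (2.11) gives $\frac d{dt}|p|^2\ge-C|p|^2$. Since $p\to0$ as $t\uparrow0$, we conclude that $p=0$, and then $\eta=0$.

This concludes the proof of Theorem 2.1. □

We now turn to dependence on the initial point.

**Theorem 2.2** (Directional differentiability). *Under the assumptions of Theorem 2.1, there is a finite set $\Theta\subset[0,T]$ such that the following hold for all vectors $\xi,\tilde\xi$ tangent to $\operatorname{dom}f_0$ at $\bar x(0)$.*

(a) *For every $t\in[0,T]$, the limit*
$$y_\xi(t)=\lim\frac{x(t;\bar x(0)+\varepsilon\xi')-\bar x(t)}\varepsilon$$
*exists as $\varepsilon\downarrow0$ and $\xi'\to\xi$ with $\bar x(0)+\varepsilon\xi'\in\operatorname{dom}f_0$. The convergence is locally uniform off $\Theta$.*

(b) *Off $\Theta$, the function $y=y_\xi$ is locally absolutely continuous. With $\bar v=b(t,\bar x)-\dot{\bar x}$, it satisfies*
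$$\dot y\in\nabla b(t,\bar x(t))\,y-\partial\big(\tfrac12(f_t)''_{\bar x(t),\bar v(t)}\big)(y)\quad\text{a.e.}\tag{2.12}$$

(c) *At each $t\in\Theta$ the one-sided limits exist, and*
$$|y_\xi(t+)-y_{\tilde\xi}(t+)|\le|y_\xi(t)-y_{\tilde\xi}(t)|\le|y_\xi(t-)-y_{\tilde\xi}(t-)|,\tag{2.13}$$
*with only the meaningful inequality retained at $0$ and $T$.*

*Proof.* Let $\varepsilon_j\downarrow0$, and let $x_j$ be solutions with $(x_j(0)-\bar x(0))/\varepsilon_j\to\xi$. By Proposition 2.1, the quotients $y_j=(x_j-\bar x)/\varepsilon_j$ are uniformly bounded on $[0,T]$. By Proposition 2.1(b) and (1.1), the replacement of $g$ by $\tilde g$ does not affect (2.12).

Fix a time, translate it to $0$, and choose a side $\kappa$. By Theorem 2.1 we may take $\gamma=\bar x$ on that side. Then $w=\bar v$, $0\in\partial\ell_t(0)$, $\pi=0$ and $\alpha(t)=f_t(\bar x(t))$. In particular $|R_t(z)|\le|z|$.

Choose $N\ge1$ at least as large as the order of every nonzero $d_I$. The relevant time scales are
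$$h_{j,k}=\varepsilon_j^{1/k}\quad(1\le k\le N),\qquad h_{j,N+1}=1.$$
Proposition 2.4(a) handles the first $N$ scales. The next claim handles the last.

*Claim 1.* There is $\delta'>0$, independent of the sequence, such that a subsequence of $y_j$ converges locally uniformly on $0<\tau<\delta'$ to an $H^1_{\rm loc}$ solution of (2.12).

*Proof of Claim 1.* Proposition 2.3, with $\rho=C\varepsilon_j$, gives a locally uniform limit $y$ and weak $L^2_{\rm loc}$ convergence of the derivatives. By (2.4), for a fixed constant $C_1$, the function
$$\varepsilon_j^{-2}\psi_t(\varepsilon_j\,\cdot)+\tfrac{C_1}2|\cdot|^2$$
is convex on the closed ball of radius $r_0/\varepsilon_j$. Extend it by $+\infty$, and let $A_j(t)$ be its subdifferential.

By the theorems of Rockafellar and Poliquin recalled in §1, $A_j(t)$ converges graphically to the maximal monotone mapping
$$A(t)=(\partial f_t)'_{\bar x(t),\bar v(t)}+C_1\,\mathrm{Id}.$$
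Hence the resolvents $S_j(t,z)$ of $A_j(t)$ converge to that of $A(t)$. They are bounded by $|z|$, since $0\in A_j(t)(0)$. By (2.5),
$$v_j:=\beta_t(\varepsilon_jy_j)/\varepsilon_j+C_1y_j-\dot y_j\in A_j(t)(y_j),$$
and so $\langle v_j-z+S_j(t,z),\,y_j-S_j(t,z)\rangle\ge0$. Passing to the limit as in the derivation of (2.9), we get $\nabla b(t,\bar x)y+C_1y-\dot y\in A(t)(y)$. In view of (1.1), this is (2.12).

It remains to show that nothing happens between consecutive scales.

*Claim 2.* Let $0\le k\le N$ and $0\le r_j\le r_j'$. Suppose that $r_j'/h_{j,k+1}\to0$ and, if $k\ge1$, that $r_j/h_{j,k}\to\infty$. Then the oscillation of $y_j$ on $G_j=\{t:r_j\le\tau\le r_j'\}$ tends to $0$.

*Proof of Claim 2.* For $k=0$ this follows from $|\dot y_j|\le C/\varepsilon_j$. Let $k\ge1$. It suffices to find, within any subsequence, a further subsequence along which the claim holds.

If $d_I$ has order at most $k$, then $|d_I|/\varepsilon_j\to\infty$ uniformly on $G_j$. Every other $d_I$ is $O(\tau^{k+1})$, and is identically zero if $k=N$. For these other indices,
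$$\frac1{\varepsilon_j}\Big(\sup_{G_j}|d_I|+\int_{G_j}\big(|\dot d_I|+|d_I|/\tau\big)\,dt\Big)\to0.\tag{2.14}$$

Let $t_j$ be the earlier endpoint of $G_j$. Apply Proposition 2.4(b) with $h_j=|t_j|$ and $\rho_j=\varepsilon_j$. Along a subsequence, $y_j(t_j)$ tends to a vector $y^0$, and the curves
$$u_j(t)=R_t(\varepsilon_jy^0)/\varepsilon_j=M_I(t)y^0+d_I(t)/\varepsilon_j$$
satisfy $u_j(t_j)\to y^0$. Here $I$ depends on $t$ and $j$.

Since $|u_j|\le|y^0|$, only the indices in (2.14) occur for large $j$. So $u_j$ stays within $o(1)$ of the finite set $\{P_Iy^0\}$. It is continuous and starts near $y^0$. Hence, for large $j$, every index that occurs has $P_Iy^0=y^0$. Because $M_I(t)=P_I+O(\tau)$, (2.14) now gives
$$\sup_{G_j}|u_j-y^0|+\int_{G_j}\big(|\dot u_j|+|y^0-u_j|/\tau\big)\,dt\to0.$$
Finally, (2.6) with $z=\varepsilon_jy^0$ yields
$$\tfrac d{dt}|y_j-u_j|^2\le C\big(1+|\dot u_j|+|y^0-u_j|/\tau\big).$$
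Integrating from $t_j$, we find that $y_j\to y^0$ uniformly on $G_j$. This proves Claim 2.

Pass to a subsequence along which $y_j(0)$ tends to a vector $y(0)$ and, for each $1\le k\le N+1$, the curves $s\mapsto y_j(\kappa h_{j,k}s)$ converge locally uniformly to a limit $\zeta_k$.

Fix $1\le k\le N$, and take any sequences $s_i\to\infty$ and $s_i'\downarrow0$. Choose $j_i\to\infty$ fast enough, and apply Claim 2 between $s_ih_{j_i,k}$ and $s_i'h_{j_i,k+1}$. We obtain $\zeta_k(s_i)-\zeta_{k+1}(s_i')\to0$. The sequences were arbitrary, so the limits below exist. Together with the case $k=0$, this gives
$$\zeta_1(0+)=y(0),\qquad\zeta_k(\infty)=\zeta_{k+1}(0+)\quad(1\le k\le N).\tag{2.15}$$

Now do the same with a second sequence, for which both the direction and the numbers $\varepsilon_j$ may be different. Call its limits $\tilde\zeta_k$. By Proposition 2.4(a), for $k\le N$, the distance $|\zeta_k-\tilde\zeta_k|$ does not increase in the direction of time. Joining these inequalities by (2.15), we obtain the first inequality of (2.13) for the two limits if $\kappa=1$, and the second if $\kappa=-1$.

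We return to the original time variable. Cover $[0,T]$ by finitely many of the neighborhoods given by Claim 1, and let $\Theta$ be the set of their centers, including $0$ and $T$. We have shown that every sequence of quotients has a subsequence converging at each point of $[0,T]$, and locally uniformly off $\Theta$. Each limit solves (2.12) off $\Theta$, and any two limits $y,\tilde y$ satisfy (2.13) on $\Theta$.

Between the points of $\Theta$, monotonicity of $A(t)$ gives $\frac d{dt}|y-\tilde y|^2\le C|y-\tilde y|^2$. Consequently
$$|y(t)-\tilde y(t)|\le e^{Ct}|y(0)-\tilde y(0)|\qquad(0\le t\le T).$$
All subsequential limits with initial value $\xi$ therefore coincide. This proves (a), and with it (b) and (c). □

Theorem 2.2 also gives directional differentiability with respect to a finite-dimensional parameter on which $b$ depends analytically. One simply adjoins the parameter to the state, with derivative zero.

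We close with two examples. The first shows that the jumps in (c) do occur, and the second that analyticity cannot be weakened to infinite differentiability.

**Example 2.1.** Let $f(x)=\max\{x,2x\}$ on $\mathbb R$, with $b=0$ and $\bar x(0)=1$. For $x_0>0$ we have $x(t;x_0)=\max\{x_0-2t,\ x_0/2-t\}$. Inclusion (2.12) reads $\dot y=0$ for $t\ne\frac12$. Yet $y_\xi(t)=\xi$ for $t<\frac12$, while $y_\xi(t)=\xi/2$ for $t>\frac12$.

**Example 2.2.** Let $\chi\ge0$ be a $C^\infty$ function with compact support in $(\frac12,1)$ and integral $1$. For $j\ge1$ put $\chi_j(s)=2^j\chi(2^js)$ and $\rho_j=2^{-j^2}$. Define
$$\varphi(s,u)=\sum_j\rho_j\chi_j(s)(u-\rho_j),\qquad f(s,u)=-s+\max\{0,\varphi(s,u)\}.$$
The function $\varphi$ is $C^\infty$, so $f$ is fully amenable, and hence twice epi-differentiable, everywhere. Take $b=0$. The curve $(t,0)$ is a solution.

Consider the solution starting at $(0,\varepsilon)$, for small $\varepsilon>0$. It satisfies
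$$\dot s=1-\lambda\,\partial_s\varphi,\qquad\dot u=-\lambda\sum_j\rho_j\chi_j(s),$$
where $0\le\lambda\le1$, with $\lambda=1$ if $\varphi>0$ and $\lambda=0$ if $\varphi<0$. If $\lambda\chi_j(s)>0$, then $\rho_j\le u\le\varepsilon$. Where all the $\chi_j$ vanish, so does $\partial_s\varphi$. Hence $\dot s=1+O(\varepsilon)$.

While $s$ crosses the support of $\chi_j$, the coordinate $u$ therefore drops by
$$\min\big\{(u_j-\rho_j)_+,\ (1+O(\varepsilon))\rho_j\big\},$$
where $u_j$ is its value on entry. All the supports have been crossed by time $1$, and $\sum_{i>j}\rho_i=o(\rho_j)$. It follows that $u(1)/\varepsilon\to1$ along $\varepsilon=\rho_j$, whereas $u(1)/\varepsilon\to\frac12$ along $\varepsilon=2\rho_j$. The time-one map has no directional derivative at the origin in the direction $(0,1)$.

This function is a continuous selection from two smooth functions, so it is also piecewise smooth in the sense considered in [9]. Thus neither piecewise smoothness nor full amenability with $C^\infty$ data can replace analyticity in Theorem 2.2.
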